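# An Exact Condition on the Inertia for Strong Convergence of the Regularization Inertial Proximal Point Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization inertial proximal point algorithm of Kim and Buong for a monotone variational inequality coupled with finitely many inverse strongly monotone equations. The step sizes $c_n$ are bounded away from zero, and their products $c_n\alpha_n$ with the regularization parameters tend to zero and are not summable. For arbitrary inertial parameters $0\le\gamma_n\le\bar\gamma<1$, we give a condition on $\{\gamma_n\}$ and $\{c_n\alpha_n\}$ alone that ensures strong convergence to the solution of minimal norm. The condition is also necessary for convergence on all solvable problems, when $c_n\alpha_n$ is prescribed up to a constant factor and unbounded steps are allowed. It holds whenever $\gamma_n\le 1/3+o(\sqrt{c_n\alpha_n})$, and this order is sharp even for constant steps.

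## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Definition 1.1.** A mapping $A:K\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in K$. It is *hemicontinuous* if its restriction to each segment of $K$ is weakly continuous.

**Definition 1.2.** For $\lambda>0$, a mapping $A:K\to H$ is *$\lambda$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2$ for $x,y\in K$.

Let $A$ be monotone and hemicontinuous, and let $A_i$ be $\lambda_i$-inverse strongly monotone for $i=1,\dots,N$. Write $VI(K,A)$ for the set of $u\in K$ with $\langle Au,v-u\rangle\ge0$ for all $v\in K$. We seek the element $u^*$ of minimal norm in
$$\Omega=VI(K,A)\cap\{u\in K: A_1u=\dots=A_Nu=0\},\tag{1.1}$$
and we always assume that $\Omega\ne\emptyset$.

Fix $0<\mu<1$, parameters $c_n,\alpha_n>0$ and $\gamma_n\ge0$, errors $e_n\in H$, and points $z_0,z_1\in K$. For $n\ge1$, let $z_{n+1}\in K$ satisfy
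$$\Big\langle c_n\Big[Az_{n+1}+\alpha_n^\mu\sum_{i=1}^NA_iz_{n+1}+\alpha_nz_{n+1}\Big]+z_{n+1}-z_n-\gamma_n(z_n-z_{n-1})-e_n,\ v-z_{n+1}\Big\rangle\ge0\quad\forall v\in K.\tag{1.2}$$
With $e_n=0$, this is the algorithm of Kim and Buong, who proved the following result.

**Theorem 1.3** (see [1, Theorem 2.6]). *Let $e_n=0$ and $b_n=c_n\alpha_n/(1+c_n\alpha_n)$. Suppose that*

(i) *$0<c_0<c_n<C_0$, $\{\gamma_n\}$ is bounded, and $1\ge\alpha_n\searrow0$;*

(ii) *$\sum b_n=\infty$;*

(iii) *$\sum\gamma_nb_n^{-1}\|z_n-z_{n-1}\|<\infty$;*

(iv) *$(\alpha_n-\alpha_{n+1})/(\alpha_nb_n)\to0$.*

*Then $z_n\to u^*$ strongly.*

Condition (iii) involves the iterates, and it reduces the inertial term to an error of size $o(c_n\alpha_n)$. It does not say which sequences $\{\gamma_n\}$ can be chosen in advance.

For the method without regularization, Alvarez and Attouch [2] obtained weak convergence when $\gamma_n$ is nondecreasing and $\sup\gamma_n<1/3$. Sufficient conditions for more general sequences are given in [3, 4], and inertia applied at every second step is treated in [5]. For $\gamma_n=1/3$, that method is the two-step backward differentiation formula, whose stability for monotone problems goes back to Dahlquist [6].

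For strongly convergent methods, conditions of type (iv) were removed by Wang [7] in the absence of inertia. Anchored methods with inertia chosen in advance appear in [8–10]. Qu, Peypouquet and Staudigl [11] combine penalization and regularization in a forward-backward method, and their basic estimates use nonincreasing inertia below $1/3$. Any bounded inertia is allowed in [12], for a different algorithm that adds a projection onto two half-spaces. These works give sufficient conditions. We know of no earlier necessary and sufficient condition for general inertial sequences.

In this paper we find such a condition for (1.2), when $\sup\gamma_n<1$, $\inf c_n>0$, $c_n\alpha_n\to0$ and $\sum c_n\alpha_n=\infty$. Put
$$s_n=\gamma_n+\gamma_n\gamma_{n+1}+\gamma_n\gamma_{n+1}\gamma_{n+2}+\cdots.\tag{1.3}$$
The condition is that there exist $\theta_n\in[0,1]$ and $\eta_n\ge0$ such that
$$s_n^2\le(1-\theta_n+\eta_n)\theta_{n+1}\quad(n\ge1),\qquad \sup_{m\le n}\sum_{k=m}^n\big(\eta_k^2-\varepsilon c_k\alpha_k\big)<\infty\quad\forall\varepsilon>0.\tag{1.4}$$
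Theorem 2.7 proves that (1.4) is sufficient. It needs neither (iii) nor (iv), nor monotonicity of any parameter sequence, and it contains Theorem 1.3. Theorem 2.10 proves that (1.4) is necessary for convergence on all problems, if $c_n\alpha_n$ is prescribed up to a constant factor and the steps may be unbounded. We then evaluate the condition for monotone and for two-periodic inertia. Finally, we show that it is exact with constant steps for a family of power laws.

The weights $1+s_n$ are those of Attouch and Cabot [3]. With $\eta_n=0$, the first part of (1.4) is the chain sequence condition of Wall; see [13]. Rotations are a standard test case for inertial methods; see [14]. Our main new tools are a local fourth-order estimate for the increments (Lemma 2.5) and a matching lower bound for rotations (Lemma 2.9).

## 2. Main Results

We use the following classical facts; see [15] and [1, Proposition 2.1].

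**Proposition 2.1.** *Let $B:K\to H$ be monotone and hemicontinuous. Then $VI(K,B)$ is closed and convex, and it consists of those $u\in K$ for which $\langle Bv,v-u\rangle\ge0$ for all $v\in K$. If $B$ is strongly monotone, then $VI(K,B)$ is a singleton.*

Hence (1.2) determines $z_{n+1}$ uniquely. The zero sets of the $A_i$ are also closed and convex, so $u^*$ is well defined.

From now on $0\le\gamma_n\le\bar\gamma<1$, and $\sigma=\bar\gamma/(1-\bar\gamma)$. By (1.3),
$$s_n=\gamma_n(1+s_{n+1}),\qquad \gamma_n\le s_n\le\sigma.\tag{2.1}$$
An *interval* is a finite set $I=[m,n]$ of consecutive positive integers, and $\|\cdot\|_p$ is the $\ell^p$ norm of a finite sequence. By the triangle inequality, for $0\le q<1$ and $1\le p\le\infty$,
$$|y_{k+1}|\le q|y_k|+|b_k|\quad(m\le k<n)\quad\Longrightarrow\quad\|y\|_p\le\frac{|y_m|+\|b\|_p}{1-q}.\tag{2.2}$$

**Definition 2.2.** Let $\{a_n\}$ be positive and bounded. A nonnegative sequence $\{\zeta_n\}$ is *negligible* with respect to $\{a_n\}$ if $\sup_I\sum_{k\in I}(\zeta_k-\varepsilon a_k)<\infty$ for every $\varepsilon>0$.

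Negligible sequences are bounded. They are preserved by sums, positive multiples and shifts of the index. Nonnegative sequences that are summable or $o(a_n)$ are negligible.

**Definition 2.3.** Sequences $\theta_n\in[0,1]$ and $\eta_n\ge0$ form an *admissible pair* if
$$s_n^2\le(1-\theta_n+\eta_n)\theta_{n+1}\quad\text{for all }n\ge1.\tag{2.3}$$

For $I=[m,n]$ and $u\in\mathbf R^I$, set
$$Q_I(u)=2\sum_{k=m}^{n-1}s_ku_ku_{k+1}-\sum_{k=m}^nu_k^2,\qquad \Lambda(I)=\max_{u\in\mathbf R^I}\big\{2Q_I(u)-\|u\|_4^4\big\}.$$
The maximum is attained at some $u\ge0$. With $u_{m-1}=u_{n+1}=0$, every maximizer satisfies $u_k+u_k^3=s_{k-1}u_{k-1}+s_ku_{k+1}$. Consequently
$$Q_I(u)=\|u\|_4^4=\Lambda(I),\qquad\|u\|_\infty^2\le2\sigma.\tag{2.4}$$
Concatenating or splitting nonnegative maximizers gives, for adjacent intervals $I$ and $J$,
$$\Lambda(I)+\Lambda(J)\le\Lambda(I\cup J)\le\Lambda(I)+\Lambda(J)+8\sigma^2.\tag{2.5}$$
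Also $\Lambda\ge0$, and $\Lambda$ vanishes on singletons.

**Proposition 2.4.** (i) *Every admissible pair satisfies $\Lambda(I)\le\sum_{k\in I}\eta_k^2$ for all $I$.*

(ii) *There is an admissible pair such that $\sum_{k\in I}\eta_k^2\le C(1+\Lambda(I))$ for all $I$, where $C$ depends only on $\bar\gamma$.*

*Proof.* (i) By (2.3), $2s_ku_ku_{k+1}\le(1-\theta_k+\eta_k)u_k^2+\theta_{k+1}u_{k+1}^2$. Thus $Q_I(u)\le\sum\eta_ku_k^2$, and we use $2\eta_ku_k^2-u_k^4\le\eta_k^2$.

(ii) First fix $I=[m,n]$. For $\tau>0$, let $u\ge0$ maximize $2Q_I(u)-\|u\|_4^4+4\tau\sum u_k$. Then
$$u_k+u_k^3=s_{k-1}u_{k-1}+s_ku_{k+1}+\tau,$$
so $u_k>0$ on $I$. As $\tau\to0$, these vectors stay bounded, and their cluster points are maximizers for $\Lambda(I)$. By (2.4), we may fix $\tau$ so that $\|u\|_4^4\le\Lambda(I)+1$.

The numbers $\hat\theta_k=(s_{k-1}u_{k-1}+\tau)/u_k$ are positive and satisfy
$$\hat\theta_k\le1+u_k^2\quad(k\in I),\qquad\hat\theta_k+s_k^2/\hat\theta_{k+1}\le1+u_k^2\quad(m\le k<n).$$
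Put $\theta_m=1$, and $\theta_k=\min\{\hat\theta_k,1\}$ for $m<k\le n$. Then $1/\theta_{k+1}\le1/\hat\theta_{k+1}+u_{k+1}^2$. Hence (2.3) holds for $m\le k<n$ with $\eta_k=u_k^2+\sigma^2u_{k+1}^2$, increased by $1$ when $k=m$. With $\eta_n=\sigma^2$, it also holds for $k=n$ provided that $\theta_{n+1}=1$. Moreover $\sum_I\eta_k^2\le C(1+\Lambda(I))$.

Now cut the positive integers into consecutive blocks, ending each block as soon as its value of $\Lambda$ is at least $1$. By (2.5), each finite block has $1\le\Lambda\le1+8\sigma^2$. The construction above gives a pair on it with $\sum\eta_k^2\le C$.

There may be a last, infinite block, all of whose initial intervals have $\Lambda<1$. On that block take a coordinatewise cluster point of the pairs built on its initial intervals. It satisfies (2.3) and $\sum\eta_k^2\le C$.

Since $\theta=1$ at the start of every block, these pieces form an admissible pair. By (2.5), an interval $I$ contains at most $\Lambda(I)$ whole blocks, and it meets at most two others. This proves (ii). $\square$

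The next lemma holds for any sequence in $H$.

**Lemma 2.5.** *Let $x_k\in H$ and $\theta_k\in[0,1]$. Put $d_k=x_k-x_{k-1}$ and*
$$\rho_k=\langle\gamma_kd_k-d_{k+1},x_{k+1}\rangle,\qquad P_k=(1-\theta_k)d_k-s_kd_{k+1},\qquad P_k'=\theta_{k+1}d_{k+1}-s_kd_k,$$
$$W_k=\|P_k\|^2+\|P_k'\|^2+|\rho_k|,\qquad R_k=\max_{k-4\le j\le k+1}\|x_j\|.$$
*There is a constant $C$, depending only on $\bar\gamma$, such that for $n\ge4$*
$$\|d_n\|^4\le CR_n^2\sum_{k=n-3}^nW_k.\tag{2.6}$$

*Proof.* Let $\Delta=R_n(\sum_{k=n-3}^nW_k)^{1/2}$. Write $X\approx X'$ when $|X-X'|\le C\Delta$ with $C$ depending only on $\bar\gamma$. For $n-3\le k\le n$ we have $|\rho_k|\le4R_n^2$, hence $|\rho_k|\le2\Delta$. Also $R_n\|P_k\|\le\Delta$ and $R_n\|P'_k\|\le\Delta$.

Set $p_k=\langle d_k,x_k\rangle$, $\pi_k=1-\theta_k+s_k$ and $B_k=\theta_{k+1}\|d_{k+1}\|^2$. By (2.1),
$$\pi_{k+1}d_{k+1}+P_k'=(1+s_{k+1})(d_{k+1}-\gamma_kd_k).$$
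Taking the inner product with $x_{k+1}$ shows that $\pi_kp_k\approx0$, and therefore $s_kp_k\approx0$, for $n-2\le k\le n+1$.

For $n-2\le k\le n$ it follows that
$$\theta_{k+1}p_{k+1}-B_k=\theta_{k+1}\langle d_{k+1},x_k\rangle=s_kp_k+\langle P_k',x_k\rangle\approx0.$$
Multiplying by $\pi_{k+1}$, we get $\pi_{k+1}B_k\approx0$. Thus
$$(1-\theta_{k+1})B_k\approx0,\qquad s_{k+1}B_k\approx0\qquad(n-2\le k\le n).\tag{2.7}$$

Now let $k\in\{n-1,n\}$. We have
$$(1-\theta_k)\|d_k\|^2-B_k=\langle P_k,d_k\rangle-\langle P_k',d_{k+1}\rangle\approx0,$$
$$\theta_{k+1}B_k-s_k^2\|d_k\|^2=\langle P_k',\theta_{k+1}d_{k+1}+s_kd_k\rangle\approx0.$$
The first relation and (2.7) give $\theta_kB_k\approx(1-\theta_k)B_{k-1}\approx0$. Combining these facts,
$$B_k\approx(1-\theta_k)\theta_{k+1}B_k\approx s_k^2(1-\theta_k)\|d_k\|^2\approx s_k^2B_k=\gamma_k^2(1+s_{k+1})^2B_k\approx\gamma_k^2B_k.$$
Since $\gamma_k\le\bar\gamma<1$, we obtain $B_{n-1}\approx0$ and $B_n\approx0$. Finally,
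$$\|d_n\|^2=B_{n-1}+(1-\theta_n)\|d_n\|^2\approx B_{n-1}+B_n\approx0.\qquad\square$$

We call $[m,n-1]$ a *$T$-window* if $\sum_{k=m}^{n-1}a_k\le T$. The averaging argument in the following lemma is of the kind used by Datko [16].

**Lemma 2.6.** *Let $\{a_n\}$ be positive and bounded with $\sum a_n=\infty$, and let $\{\zeta_n\}$ be negligible. Suppose that $Y_n,f_n\ge0$, $C\ge1$, and*
$$Y_n+\sum_{k=m}^{n-1}a_kY_k\le C\Big(Y_m+\sum_{k=m}^{n-1}(\zeta_kY_k+f_k)\Big)\qquad(n\ge m\ge4).\tag{2.8}$$
*Then there are $T,L>0$ such that $\limsup Y_n\le LF$, where*
$$F=\limsup_{m\to\infty}\ \sup\Big\{\sum_{k=m}^{n-1}f_k:\ [m,n-1]\text{ is a }T\text{-window}\Big\}.$$

*Proof.* Let $Z$ and $\Phi$ be the sums of $\zeta_k$ and $f_k$ over $[m,n-1]$. The discrete Gronwall inequality gives
$$Y_n+\sum_{k=m}^{n-1}a_kY_k\le Ce^{CZ}(Y_m+\Phi).\tag{2.9}$$
Put $T=4C^2+\sup a_n$. Choose $4=n_0<n_1<\cdots$ so that the sum of $a_k$ over each block $[n_j,n_{j+1}-1]$ lies in $[4C^2,T]$. Let $Z_j$ and $\Phi_j$ be the corresponding sums of $\zeta_k$ and $f_k$.

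For each $k$ in the $j$th block, (2.9) gives $Y_{n_{j+1}}\le Ce^{CZ_j}(Y_k+\Phi_j)$. Average this with the weights $a_k$, and apply (2.9) to the whole block. The result is
$$Y_{n_{j+1}}\le e^{2CZ_j}\big(\tfrac14Y_{n_j}+2C\Phi_j\big).$$
Negligibility with $\varepsilon=(\log2)/(2CT)$ provides $M$ such that $\exp(2C(Z_l+\dots+Z_j))\le M2^{j-l+1}$ for $l\le j$. Therefore
$$Y_{n_{j+1}}\le M2^{-j-1}Y_{n_0}+4CM\sum_{l=0}^j2^{l-j}\Phi_l,$$
and $\limsup Y_{n_j}\le8CMF$. The $Z_j$ are bounded, so (2.9) controls the remaining indices. $\square$

We can now prove the convergence theorem.

**Theorem 2.7.** *Let $A:K\to H$ be monotone and hemicontinuous, let $A_i:K\to H$ be $\lambda_i$-inverse strongly monotone, and let $\Omega\neq\emptyset$. Put $a_n=c_n\alpha_n$ and assume that*

(i) *$\inf c_n>0$, $a_n\to0$ and $\sum a_n=\infty$;*

(ii) *$0\le\gamma_n\le\bar\gamma<1$, and there is an admissible pair for which $\{\eta_n^2\}$ is negligible with respect to $\{a_n\}$;*

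(iii) *$\|e_n\|\le o(a_n)+\xi_n$, where $\xi_n\ge0$ and $\sum\xi_n<\infty$.*

*Then the sequence defined by* (1.2) *converges strongly to $u^*$.*

*Proof.* Put $x_k=z_k-u^*$ and use the notation of Lemma 2.5. For $k\ge4$, define
$$Y_k=\max_{k-4\le j\le k}\|x_j\|^2,\qquad r_k=c_k\alpha_k^\mu\sum_{i=1}^N\lambda_i\|A_iz_{k+1}\|^2,\qquad g_k=\tfrac12\big(\|u^*\|^2-\|z_{k+1}\|^2\big)_+,$$
$$f_k=a_kg_k+a_k^2+\|e_k\|,\qquad\zeta_k=\eta_k^2+\|e_k\|+\sum_{j=k-1}^{k+3}a_j^2,\qquad E_k=\zeta_kY_k+f_k.$$
The sequence $\{\zeta_k\}$ is negligible, hence bounded, and $0\le g_k\le\|u^*\|^2/2$. Constants below may depend on the data, but not on $k,m,n$.

*Step 1: one-step estimates.* Take $v=u^*$ in (1.2). Since $u^*\in\Omega$, the monotonicity assumptions give
$$\rho_k\ge r_k+a_k\langle z_{k+1},x_{k+1}\rangle-\langle e_k,x_{k+1}\rangle.\tag{2.10}$$
We also have $\rho_k=\langle x_k+\gamma_kd_k,x_{k+1}\rangle-\|x_{k+1}\|^2$. It follows that
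$$\|x_{k+1}\|\le3\sqrt{Y_k}+a_k\|u^*\|+\|e_k\|.$$
Hence $R_k^2\le C(Y_k+f_k)$ and $\zeta_kR_k^2\le CE_k$.

Insert $\langle z_{k+1},x_{k+1}\rangle\ge\frac12\|x_{k+1}\|^2-g_k$ and $\|x_{k+1}\|\le1+R_k^2$ in (2.10) to get
$$\rho_k\ge r_k+\tfrac12a_k\|x_{k+1}\|^2-CE_k.\tag{2.11}$$
By (2.6) and Young's inequality, for every $\delta>0$,
$$\sqrt{\zeta_k}\,\|d_k\|^2\le\delta\sum_{j=k-3}^kW_j+C_\delta E_k.\tag{2.12}$$

*Step 2: the energy inequality.* With $p_k=\langle d_k,x_k\rangle$, let
$$V_k=\|x_k\|^2+2s_kp_k+(1-\theta_k)\|d_k\|^2,$$
$$D_k=(1-\theta_k+\eta_k)\|d_k\|^2-2s_k\langle d_k,d_{k+1}\rangle+\theta_{k+1}\|d_{k+1}\|^2.$$
We have
$$p_{k+1}=\gamma_kp_k+\gamma_k\langle d_k,d_{k+1}\rangle-\rho_k,\qquad\|x_{k+1}\|^2-\|x_k\|^2=2p_{k+1}-\|d_{k+1}\|^2.$$
Together with (2.1), these identities give
$$V_{k+1}-V_k+D_k+2(1+s_{k+1})\rho_k=\eta_k\|d_k\|^2.\tag{2.13}$$

By (2.3), the $2\times2$ matrix of the form $D_k$ is positive semidefinite, and its entries are bounded. It maps $(d_k,d_{k+1})$ to $(P_k+\eta_kd_k,P_k')$. Therefore $D_k\ge0$ and
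$$\|P_k\|^2+\|P_k'\|^2\le C(D_k+\eta_k^2R_k^2)\le C(D_k+E_k).$$
By (2.11), the negative part of $\rho_k$ is at most $CE_k$, and
$$W_k+r_k+a_k\|x_{k+1}\|^2\le C\big(D_k+(\rho_k)_++E_k\big).$$
Thus (2.13) yields, for some $\kappa>0$,
$$V_{k+1}-V_k+\kappa\big(W_k+r_k+a_k\|x_{k+1}\|^2\big)\le\eta_k\|d_k\|^2+CE_k.$$

Apply (2.12) with $\delta=\kappa/8$, and sum over $m\le k<n$. The quantities $V_m,W_{m-3},W_{m-2},W_{m-1}$ are at most $CY_m$. Writing $G(m,n)=Y_m+\sum_{k=m}^{n-1}E_k$, we obtain
$$V_n+\frac\kappa2\sum_{k=m}^{n-1}\big(W_k+r_k+a_k\|x_{k+1}\|^2\big)\le CG(m,n).\tag{2.14}$$

Since $2p_j=\|x_j\|^2-\|x_{j-1}\|^2+\|d_j\|^2$, we have
$$V_j\ge\|x_j\|^2+s_j\big(\|x_j\|^2-\|x_{j-1}\|^2\big).$$
Let $j$ maximize $\|x_j\|$ over $m-4\le j\le n$. If $j\le m$, then $\|x_j\|^2\le Y_m$. Otherwise $\|x_j\|^2\le V_j\le CG(m,j)\le CG(m,n)$. In both cases $Y_n\le CG(m,n)$. As $V_n\ge-\sigma Y_n$, inequality (2.14) now gives
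$$Y_n+\sum_{k=m-3}^{n-1}W_k+\sum_{k=m}^{n-1}\big(r_k+a_k\|x_{k+1}\|^2\big)\le CG(m,n).\tag{2.15}$$

Next, $Y_k\le C(\|x_{k+1}\|^2+\sum_{l=k-3}^{k+1}\|d_l\|^2)$, and $a_k\le\sqrt{\zeta_l}$ for those $l\ge4$ that occur in this sum. Hence
$$\sum_{k=m}^{n-1}a_kY_k\le C\Big(Y_m+Y_n+\sum_{k=m}^{n-1}a_k\|x_{k+1}\|^2+\sum_{l=m}^{n-1}\sqrt{\zeta_l}\,\|d_l\|^2\Big)\le CG(m,n),$$
by (2.12) and (2.15). This proves (2.8).

Let $T$ and $F$ be as in Lemma 2.6. Since $f_k\le Ca_k+\xi_k$, we have $F<\infty$, so $\{z_n\}$ is bounded. It remains to show that $F=0$.

*Step 3: identification of the limit.* Put
$$q_k=\|d_k\|^4+\|d_{k+1}\|^4+\sum_{i=1}^N\lambda_i\|A_iz_{k+1}\|^2.$$
The quantity $G(m,n)$ is uniformly bounded on $T$-windows. So (2.6) and (2.15) give, on every $T$-window,
$$\sum_{k=m}^{n-1}a_kq_k\le C\sup_{k\ge m}\big(a_k+\alpha_k^{1-\mu}\big).\tag{2.16}$$
The right side tends to zero as $m\to\infty$, because $\alpha_k=a_k/c_k\to0$.

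We claim that $g_k\to0$ along any subsequence on which $q_k\to0$. It suffices to consider such a subsequence with $z_{k+1}\rightharpoonup\bar z\in K$. Divide (1.2) by $c_k$, use the monotonicity of $A$, and pass to the limit. This gives $\langle Av,v-\bar z\rangle\ge0$ for all $v\in K$, so $\bar z\in VI(K,A)$ by Proposition 2.1. Moreover, $A_iz_{k+1}\to0$ and
$$\lambda_i\|A_i\bar z-A_iz_{k+1}\|^2\le\langle A_i\bar z-A_iz_{k+1},\bar z-z_{k+1}\rangle\to0,$$
so $A_i\bar z=0$. Thus $\bar z\in\Omega$ and $\liminf\|z_{k+1}\|\ge\|\bar z\|\ge\|u^*\|$. The claim follows.

Since $\{g_k\}$ is bounded, the claim implies that for each $\delta>0$ there is $C_\delta$ with $g_k\le\delta+C_\delta q_k$ for all large $k$. The sums of $a_k^2+\|e_k\|$ over $T$-windows tend to zero as $m\to\infty$. With (2.16), this gives $F\le\delta T$. Hence $F=0$ and $z_n\to u^*$. $\square$

**Remark 2.8.** Theorem 1.3 is a special case. Regard its inertial term as the error $e_n$ in (1.2) with zero inertia. Its condition (iii) gives $\|e_n\|=o(a_n)$, and $\theta_n=1$, $\eta_n=0$ is an admissible pair. Its condition (iv) is therefore superfluous. In the other direction, for $\gamma_n=1/3$ and $\theta_n=1/2$, the function $V_n$ above is the classical energy of the two-step backward differentiation formula [6].

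We turn to necessity. The imaginary unit is written $\mathrm i$.

**Lemma 2.9.** *There are $\delta_0\in(0,1)$ and $C_1>0$, depending only on $\bar\gamma$, with the following property. Let $I=[m,n]$, $v\in\mathbf R^I$, $\|v\|_\infty\le\delta_0$, and $0\le a_k\le\delta_0$ on $I$. Put $t_k=v_{k+1}-\gamma_kv_k$. Suppose that complex numbers $y_k$ satisfy*
$$(1+a_k-\mathrm it_k)y_{k+1}=y_k+\gamma_k(y_k-y_{k-1})\qquad(m\le k<n),\tag{2.17}$$
*with $y_m\ne0$ and $|y_m-y_{m-1}|\le\delta_0|y_m|$. Then*
$$\log|y_n/y_m|^2\ge Q_I(v)-C_1\Big(1+\|v\|_4^4+\sum_{k\in I}a_k\Big).\tag{2.18}$$

*Proof.* Let $\beta=(1-\bar\gamma)/2$, $\delta_0=\beta^2/3$ and $w_k=1-y_{k-1}/y_k$. If $y_k\neq0$ and $|w_k|\le\beta$, then $y_{k+1}\ne0$ and
$$w_{k+1}=\frac{\gamma_kw_k-a_k+\mathrm it_k}{1+\gamma_kw_k},\qquad|w_{k+1}|\le\frac{(1-2\beta)|w_k|+a_k+|t_k|}{1-\beta}\le\beta.\tag{2.19}$$
By induction, these relations hold for $m\le k<n$. Define $M\ge1$ by $M^4=1+\|v\|_4^4+\sum_Ia_k$. Then $\|a\|_4\le M$ and $\|a\|_2\le M^2$, and (2.2) gives $\|w\|_4\le CM$.

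Write $w_k=X_k+\mathrm iU_k$ with $X_k,U_k$ real. Clearing the denominator in (2.19) yields
$$X_{k+1}-\gamma_kX_k=-a_k+\gamma_k(U_kU_{k+1}-X_kX_{k+1}),\tag{2.20}$$
$$(U_{k+1}-v_{k+1})-\gamma_k(U_k-v_k)=-\gamma_k(X_kU_{k+1}+U_kX_{k+1}).$$
By (2.2) and Hölder's inequality, we get first $\|X\|_2\le CM^2$ and then $\|U-v\|_{4/3}\le CM^3$. Hence
$$|Q_I(U)-Q_I(v)|\le C\|U-v\|_{4/3}\|U+v\|_4\le CM^4.$$

Multiply (2.20) by $1+s_{k+1}$ and sum. By (2.1), the terms $s_kX_k$ telescope, so
$$\sum_{k=m+1}^nX_k\ge\sum_{k=m}^{n-1}s_kU_kU_{k+1}-CM^4.$$
Finally, $\log(1+x)\le x$ gives
$$\log|y_n/y_m|^2=-\sum_{k=m+1}^n\log|1-w_k|^2\ge\sum_{k=m+1}^n(2X_k-X_k^2-U_k^2)\ge Q_I(U)-CM^4.$$
The last bound and the estimate for $Q_I(U)-Q_I(v)$ prove (2.18). $\square$

**Theorem 2.10.** *Let $0\le\gamma_n\le\bar\gamma<1$, and let $a_n>0$ satisfy $a_n\to0$ and $\sum a_n=\infty$. The following statements are equivalent.*

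(a) *For every $\varepsilon>0$ and all $c_n,\alpha_n>0$ with $\inf c_n>0$ and $c_n\alpha_n=\varepsilon a_n$, algorithm* (1.2) *with $e_n=0$ converges strongly to $u^*$ for every problem* (1.1) *with $\Omega\ne\emptyset$ and all starting points.*

(b) *There is an admissible pair for which $\{\eta_n^2\}$ is negligible with respect to $\{a_n\}$.*

(c) *For every $\varepsilon>0$, $\ \sup_I\big(\Lambda(I)-\varepsilon\sum_{k\in I}a_k\big)<\infty$.*

*If they fail, then for every sufficiently small $\varepsilon>0$ there are steps $c_n\ge1$ and a continuous affine monotone mapping $A$ on $K=H=\ell^2$, with a unique zero, such that the iterates with $\alpha_n=\varepsilon a_n/c_n$, $A_i=0$, $e_n=0$ and $z_0=z_1=0$ are unbounded.*

*Proof.* Proposition 2.4 shows that (b) and (c) are equivalent, and Theorem 2.7 shows that (b) implies (a). Suppose that (c) fails for some $\varepsilon_0>0$. We prove the last assertion, which contradicts (a).

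*Step 1: amplification on an interval.* Let $u\ge0$ be a maximizer for $\Lambda(I)$, where $I=[m,n]$. Define
$$\tilde v_m=u_m,\qquad\tilde v_{k+1}=\max\{u_{k+1},\gamma_k\tilde v_k\}.$$
Replace the coordinates of $u$ by those of $\tilde v$ one at a time, from left to right. At each stage, $Q_I$ is an increasing function of the $(k+1)$st coordinate on $[0,s_k\tilde v_k]$, and $\gamma_k\le s_k$. So no replacement decreases $Q_I$. With (2.2) and (2.4), this gives
$$Q_I(\tilde v)\ge\Lambda(I),\qquad\|\tilde v\|_4^4\le\frac{\Lambda(I)}{(1-\bar\gamma)^4},\qquad\|\tilde v\|_\infty\le\frac{\sqrt{2\sigma}}{1-\bar\gamma}.$$

Choose $\delta>0$ with $\delta\sqrt{2\sigma}\le\delta_0(1-\bar\gamma)$ and $2C_1\delta^2\le(1-\bar\gamma)^4$. Fix any positive $\varepsilon\le\delta^2\varepsilon_0/(2C_1)$. For $v=\delta\tilde v$, the numbers $t_k=v_{k+1}-\gamma_kv_k$ are nonnegative. With $\varepsilon a_k$ in place of $a_k$, the right side of (2.18) is at least
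$$\frac{\delta^2}2\Big(\Lambda(I)-\varepsilon_0\sum_{k\in I}a_k\Big)-C_1.\tag{2.21}$$
By (2.5) and the choice of $\varepsilon_0$, this is unbounded above on the intervals contained in any half-line $[m_0,\infty)$.

*Step 2: a scalar problem.* Consider
$$(1+\varepsilon a_k)y_{k+1}-\mathrm it_k(y_{k+1}-1)=y_k+\gamma_k(y_k-y_{k-1}),\qquad y_0=y_1=0.\tag{2.22}$$
We claim that, given $n_0\ge1$ and $M>0$, there are $n>n_0$ and $t_1,\dots,t_{n-1}\ge0$, vanishing for $k<n_0$, such that $|y_n|>M$.

Fix an integer $L\ge2$ with $\bar\gamma^{L-1}\le\delta_0/2$. Take $I=[m,n]$ with $m\ge n_0+L$, and put $l=m-L$. For $m\le k<n$, use the $t_k$ of Step 1. Set all earlier $t_k$ equal to zero, except that $t_l$ is either $1$ or $0$.

Let $\tilde y$ be the difference of the two resulting solutions. Then
$$\tilde y_l=0,\qquad\tilde y_{l+1}=\frac{-\mathrm i}{1+\varepsilon a_l-\mathrm i},$$
and for $k>l$ the sequence $\tilde y$ satisfies the homogeneous equation (2.17) with $\varepsilon a_k$ in place of $a_k$.

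If $a_l,\dots,a_{m-1}$ were zero, the successive increments of $\tilde y$ up to time $m$ would be nonnegative multiples of $\tilde y_{l+1}$. We would then have $|\tilde y_m|\ge1/\sqrt2$ and $|\tilde y_m-\tilde y_{m-1}|\le\bar\gamma^{L-1}/\sqrt2$. Since $L$ is fixed and $a_k\to0$, uniform continuity in the parameters gives, for all large $m$,
$$|\tilde y_m|\ge\tfrac12,\qquad|\tilde y_m-\tilde y_{m-1}|\le\tfrac12\delta_0.$$
For large $m$ we also have $\varepsilon a_k\le\delta_0$ on $I$, so Lemma 2.9 applies. By (2.21), we can choose $I$ with $|\tilde y_n|>2M$. One of the two solutions then has $|y_n|>M$.

*Step 3: one operator.* Regard complex $\ell^2$ as a real Hilbert space. For numbers $\nu_j\in(0,1]$ to be chosen, let
$$(Az)^j=-\mathrm i\nu_j(z^j-2^{-j}),\qquad j\ge1.$$
This mapping is continuous, affine and monotone, and its only zero is $(2^{-j})_{j\ge1}$. The $j$th coordinate of the iterates is $2^{-j}$ times the solution of (2.22) with $t_k=\nu_jc_k$.

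Put $n_1=1$, and suppose that $c_k$ has been chosen for $k<n_j$. Apply Step 2 with $n_0=n_j$ and $M=4^j$, obtaining $n_{j+1}=n$ and numbers $t_k$. Set
$$c_k=1+t_k/\nu_j\qquad(n_j\le k<n_{j+1}).$$
As $\nu_j\to0$, we have $\nu_jc_k\to t_k$ for every $k<n_{j+1}$. By continuity, we can fix $\nu_j$ so small that the $j$th coordinate of $z_{n_{j+1}}$ has modulus greater than $2^{-j}4^j$. Later choices do not affect this coordinate at this time. Hence $\|z_{n_{j+1}}\|>2^j$ for all $j$. $\square$

We next evaluate the criterion in three situations.

**Corollary 2.11.** *Let $\{\gamma_n\}$ and $\{a_n\}$ be as in Theorem 2.10.*

(i) *Statements* (a)–(c) *hold if $\{(\gamma_n-1/3)_+^2\}$ is negligible, in particular if $\gamma_n\le1/3+o(\sqrt{a_n})$. If $\{\gamma_n\}$ is monotone, this negligibility is also necessary.*

(ii) *If $\gamma_n$ alternates between $\gamma$ and $\gamma'$, then* (a)–(c) *hold if and only if $\gamma+\gamma'+3\gamma\gamma'\le1$.*

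(iii) *Statements* (a)–(c) *hold for every such sequence $\{a_n\}$ if and only if some admissible pair has $\sum\eta_n^2<\infty$.*

*Proof.* (i) By (2.1),
$$s_n-\tfrac12=\tfrac32\big(\gamma_n-\tfrac13\big)+\gamma_n\big(s_{n+1}-\tfrac12\big).$$
Applying (2.2) backwards gives $\sum_I(s_k-\frac12)_+^2\le C\big(1+\sum_I(\gamma_k-\frac13)_+^2\big)$. Thus the admissible pair $\theta_n=1/2$, $\eta_n=(2s_n^2-\frac12)_+$ satisfies (b).

For the converse, let $\{\gamma_n\}$ be monotone. If $\gamma_n\le1/3$ eventually, there is nothing to prove. Otherwise, for all large $k$, we have $\gamma_k>1/3$ and $s_{k+1}\ge1/2$, so $2s_k-1\ge3\gamma_k-1$. We use the identity
$$Q_I(u)=\sum_{k=m}^{n-1}(2s_k-1)u_ku_{k+1}-\frac12\sum_{k=m}^{n-1}(u_{k+1}-u_k)^2-\frac{u_m^2+u_n^2}2.\tag{2.23}$$
The sequence $u_k=(\gamma_k-1/3)^{1/2}$ is bounded and monotone, so (2.23) gives $Q_I(u)\ge3\|u\|_4^4-C$. Therefore $\Lambda(I)\ge5\sum_I(\gamma_k-\frac13)^2-C$ for intervals with $m$ large, and (c) implies negligibility.

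(ii) The sequence $s_n$ is two-periodic, and
$$s_1+s_2=\frac{\gamma+\gamma'+2\gamma\gamma'}{1-\gamma\gamma'}.$$
So the stated inequality means that $s_1+s_2\le1$. In that case $\theta_n=s_{n+1}$, $\eta_n=0$ is admissible. If $s_1+s_2>1$, a small constant vector gives $\Lambda(I)\ge\delta|I|-C$ for some $\delta>0$. Then (c) fails because $a_n\to0$.

(iii) Summable sequences are negligible, which proves sufficiency. Conversely, suppose that the pair of Proposition 2.4(ii) has $\sum\eta_n^2=\infty$. Its terms $\eta_n$ are bounded. Take
$$a_n=2^{-n}+\frac{\eta_n^2}{1+\sum_{k\le n}\eta_k^2}.$$
Then $a_n\to0$, $\sum a_n=\infty$ and $\sum_{k\le n}a_k=o(\sum_{k\le n}\eta_k^2)$. By Proposition 2.4(ii), statement (c) fails. $\square$

The steps built in Theorem 2.10 may be unbounded. The last result uses constant steps, and its parameters satisfy (i), (ii) and (iv) of Theorem 1.3.

**Proposition 2.12.** *Let $e_n=0$ and*
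$$c_n=c>0,\qquad\alpha_n=(n+1)^{-p},\qquad\gamma_n=\tfrac13+\kappa(n+1)^{-q},$$
*where $0<p<1$, $q\ge0$ and $0<\kappa<2/3$.*

(i) *If $2q>p$, then $z_n\to u^*$ strongly for every problem* (1.1) *with $\Omega\neq\emptyset$.*

(ii) *If $2q<p$, or if $2q=p$ and $c$ is sufficiently small, then the iterates are unbounded for some bounded linear monotone $A$ on $K=H=\ell^2$, with $A_i=0$, and some starting points.*

*Proof.* Part (i) follows from Corollary 2.11(i).

For (ii), fix $m\ge2$ with $c\alpha_k\le\delta_0$ for $k\ge m$. Define $\omega_m=0$ and $\omega_{k+1}=\gamma_k\omega_k+1$. Then $1\le\omega_k\le1/(1-\bar\gamma)$ for $k>m$, and
$$\omega_{k+2}-\omega_{k+1}=\gamma_{k+1}(\omega_{k+1}-\omega_k)+(\gamma_{k+1}-\gamma_k)\omega_k.$$
By (2.2), $\sum|\omega_{k+1}-\omega_k|<\infty$. Since $2s_k-1\ge3\kappa(k+1)^{-q}$, identity (2.23) gives $Q_{[m,n]}(\omega)\ge\kappa n^{1-q}$ for large $n$.

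Choose $\delta>0$ with $\delta\le\delta_0(1-\bar\gamma)$ and $2C_1\delta^2\le\kappa(1-\bar\gamma)^4$, and put $\nu_n=\delta n^{-q/2}$. Apply Lemma 2.9 on $[m,n]$ with $v=\nu_n\omega$, $a_k=c\alpha_k$ and $y_{m-1}=y_m=1$. Here $t_k=\nu_n$ for $m\le k<n$, and
$$\log|y_n|^2\ge\frac{\kappa\delta^2}2n^{1-2q}-\frac{C_1c}{1-p}n^{1-p}-C_1.$$
The right side tends to infinity if $2q<p$, or if $2q=p$ and $c<\kappa\delta^2(1-p)/(2C_1)$.

On complex $\ell^2$, let $(Az)^j=-\mathrm i\nu_jz^j/c$. Consider the bounded linear map that sends $x$ to the iterate $z_n$ obtained from $z_{m-1}=z_m=x$. Its norm is at least $|y_n|$, as the $n$th coordinate shows. By the uniform boundedness principle, some $x$ gives unbounded iterates. Since $\gamma_k>0$ and $A$ is bounded, the recursion can be solved backwards to produce $z_0$ and $z_1$. $\square$

**Remark 2.13.** Under conditions (i) and (iii) of Theorem 2.7, every sequence in $[0,1/3]$ is an allowed inertia, however irregular. So is the alternating sequence $0.7,\ 0.09,\ 0.7,\ 0.09,\dots$, whose mean exceeds $1/3$. Proposition 2.12 with $q=0$ shows that no constant in $(1/3,1)$ is allowed for all problems. We do not claim that (1.4) is necessary for every $\{\gamma_n\}$ when the steps are required to be bounded or when $H$ has finite dimension.

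## References

[1] J. K. Kim and N. Buong, "Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 451916, 2010.

[2] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[3] H. Attouch and A. Cabot, "Convergence of a relaxed inertial proximal algorithm for maximally monotone operators," *Mathematical Programming*, vol. 184, pp. 243–287, 2020.

[4] J. J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii-Mann iterations," arXiv:2210.03791, 2022.

[5] Z. Mu and Y. Peng, "A note on the inertial proximal point method," *Statistics, Optimization and Information Computing*, vol. 3, pp. 241–248, 2015.

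[6] G. Dahlquist, "G-stability is equivalent to A-stability," *BIT*, vol. 18, pp. 384–401, 1978.

[7] F. Wang, "A note on the regularized proximal point algorithm," *Journal of Global Optimization*, vol. 50, pp. 531–535, 2011.

[8] Y. Shehu, Q.-L. Dong, L.-L. Liu, and J.-C. Yao, "New strong convergence method for the sum of two maximal monotone operators," *Optimization and Engineering*, vol. 22, pp. 2627–2653, 2021.

[9] C. Izuchukwu, S. Reich, Y. Shehu, and A. Taiwo, "Strong convergence of forward-reflected-backward splitting methods for solving monotone inclusions with applications to image restoration and optimal control," arXiv:2208.06871, 2022.

[10] L. O. Jolaoso, Y. Shehu, and J.-C. Yao, "Strongly convergent inertial proximal point algorithm without on-line rule," *Journal of Optimization Theory and Applications*, vol. 200, pp. 555–584, 2024.

[11] S. Qu, J. Peypouquet, and M. Staudigl, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495, 2026.

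[12] M. Marques Alves, J. E. Navarro Caballero, M. Geremia, and R. T. Marcavillaca, "A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities," arXiv:2407.03485, 2024.

[13] T. S. Chihara, *An Introduction to Orthogonal Polynomials*, Gordon and Breach, New York, 1978.

[14] H. Attouch and J. Peypouquet, "Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators," arXiv:1705.03803, 2017.

[15] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[16] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM Journal on Mathematical Analysis*, vol. 3, pp. 428–445, 1972.
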